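# Which Bregman Kernels Admit Acceleration? A Two-Point Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Legendre kernels allow Bregman proximal methods to converge at the rate $O(T^{-2})$ after $T$ proximal calls, uniformly in the number of blocks of variables. The necessary and sufficient condition is
$$D(x+\theta(z-x),x)\le G\theta^2D(z,x),\qquad 0<\theta\le1.$$
It is much weaker than triangle scaling and holds for every strictly convex polynomial. At the other extreme, if the kernel's domain has a boundary, the unaccelerated method is exactly minimax optimal, even among randomized methods. For scalar kernels whose derivative is piecewise convex or concave, we determine the optimal rate in all cases. Our accelerated method restarts each block separately and needs no assumption on its trajectory.

## 1 Introduction

Consider the convex problem
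$$\min_{x\in\operatorname{dom}\omega}F(x)=f(x)+h(x),\qquad \omega(x)=\sum_{i=1}^n\phi(x^i),$$
where $\phi$ is a Legendre function on $\mathbb R^d$ and $f$ is smooth relative to $\omega$. The objective need not be separable. The case $f=0$ is the setting of the Bregman proximal point method, and $h=0$ is that of mirror descent.

The basic method has rate $1/T$ for every kernel. We ask for which $\phi$ a faster rate holds with constants independent of $n$ and of the starting point. Guarantees derived from a uniform inequality between divergences have this form, because such inequalities can be summed over blocks.

The answer is governed by the *scaling modulus*
$$\sigma(\theta):=\sup_{x\ne z\in\operatorname{int}\operatorname{dom}\phi}\frac{D_\phi(x+\theta(z-x),x)}{D_\phi(z,x)},\qquad 0<\theta\le1 .$$

### 1.1 Background and Related Work

The rate $O(1/T)$ under relative smoothness is established in [4, 16]. Hanzely, Richtárik and Xiao [12] obtain $O(T^{-\gamma})$ from the triangle-scaling inequality
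$$D((1-\theta)x+\theta z,(1-\theta)x+\theta\tilde z)\le G\theta^\gamma D(z,\tilde z).\tag{1.1}$$
Related conditions are used for proximal point methods in [22, 23]. The modulus $\sigma$ records only the case $\tilde z=x$ of (1.1).

Recent work replaces (1.1) by conditions on the run. Chen [9], whose paper is our starting point, treats proximal point, proximal gradient and mirror steps through one oracle and safeguards dual-coordinate inertia by an energy test. His global bound is $O(T^{-1})$. It becomes $O(T^{-2})$ under conditions on curvature along the trajectory, on the number of restarts, or on the fallback cost. Scieur [19] assumes bounded local distortion. Yamashita, Takahashi and Takeda [21] obtain $O(T^{-2})$ when their accepted parameters stay bounded, and verify this under further assumptions at interior minimizers.

Dragomir et al. [10] prove a lower bound of order $1/T$ for a kernel constructed together with the objective. Aguirre and Ostrovskii [1] prove one for deterministic methods and the entropy on the simplex. Neither gives a criterion that decides whether a given kernel can be accelerated.

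### 1.2 Contributions and Organization

Let $\mathcal E_T(\phi)$ be the minimax error after $T$ calls, defined in Section 2.2. Table 1 lists our results.

**Table 1.** Minimax rates (Theorem 6.1).

| Kernel | Result |
|---|---|
| Any $\phi$, any $d$ | $\mathcal E_T=O(T^{-2})$ if and only if $\sigma(\theta)=O(\theta^2)$ |
| $\operatorname{dom}\phi\ne\mathbb R^d$, or $\sup D(x,y)/D(y,x)=\infty$ | $\mathcal E_T=1/T$ exactly |
| $d=1$, $\phi'$ piecewise convex or concave | $\mathcal E_T=\Theta(\sigma(1/T))$ |
| $d=1$, $\sigma(\theta)=O(\theta^q)$, $1<q\le2$ | $\mathcal E_T=O(T^{-1-q(q-1)/2})$ |

They follow from two contributions.

1. For every kernel and every randomized method, we prove the lower bound $\sigma(1/(2T))$. A refined form is exact when $\sigma(\theta)=\theta$.
2. We construct a deterministic method that attains the upper bounds. Each block uses a temporary Euclidean metric and restarts when that metric is no longer adequate. A local energy balance pays for every restart.

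Section 2 contains the preliminaries and Section 3 the lower bound. Section 4 describes the method, Section 5 analyzes it, and Section 6 gives the classification. Section 7 concludes.

## 2 Preliminaries

### 2.1 Bregman Geometry and the Scaling Modulus

We write $D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$, and use the same symbol for sums over blocks. The three-point identity is
$$D(x,z)=D(x,y)+D(y,z)+\langle\nabla\phi(y)-\nabla\phi(z),x-y\rangle .\tag{2.1}$$
Since $D(y+p,z)\ge0$, it implies
$$\langle\nabla\phi(z)-\nabla\phi(y),p\rangle\le D(y,z)+D(y+p,y).\tag{2.2}$$

By convexity, $\sigma$ is nondecreasing and $\sigma(\theta)\le\theta$. Call $\phi$ *regular* if $\sigma(\theta)<\theta$ for some $\theta$. On a line $s\mapsto x+sp$, define the curvature measure
$$\nu([s,s']):=\langle\nabla\phi(x+s'p)-\nabla\phi(x+sp),p\rangle .$$

Facts of the following kind are known from the theory of quasiuniformly convex functions [14]. We prove the version we need.

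**Lemma 2.1.** *Let $\phi$ be regular. Then $\sigma(\theta)\le G\theta^q$ for some $G$ and $q>1$, the domain of $\phi$ is $\mathbb R^d$, and $\nabla\phi$ is onto. Moreover, there is $K\ge1$ such that:*

- (a) $D(x,y)\le KD(y,x)$;
- (b) $D(x+sp,x)\le KD(x+p,x)$ *for* $|s|\le2$;
- (c) $D(x,z)\le K[D(x,y)+D(y,z)]$;
- (d) $D(x+p,x)\le K[D(y+p,y)+D(x,y)]$;
- (e) *on every line, doubling an interval about its center multiplies its $\nu$-mass by at most $K$. If intervals $I,J$ intersect and $r=|J|/|I|\le1$, then* $\nu(J)\le K\frac{\sigma(r)}r\nu(I)$.

*Conversely, (a) on the interior of the domain implies regularity.*

*Proof.* The power bound follows from $\sigma(\theta\theta')\le\sigma(\theta)\sigma(\theta')$.

Put $\varphi(s)=D(x+sp,x)$. For $r\le1/2$,
$$\varphi'(r)\le\frac{\varphi(2r)}r\le\frac{\sigma(2r)}r\varphi'(1).$$
Thus, for intervals $J\subset I$ in the interior of the domain that share an endpoint,
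$$\nu(J)\le\frac{\sigma(2r)}r\,\nu(I),\qquad r=|J|/|I|\le\tfrac12 .\tag{2.3}$$
Choose $r_0$ with $\sigma(2r_0)\le r_0/2$. Lengthening an interval at one end by the factor $1/(1-r_0)$ then at most doubles its mass. Directional derivatives therefore stay bounded along bounded segments in the interior. By essential smoothness [18, Lemma 26.2], the domain has no boundary.

Repeated lengthening gives the doubling property. The rest of (e) follows by applying (2.3) to an interval of length $2|I|$ that contains $J$ and shares an endpoint with it. The bound $\varphi(s)\ge s^q\varphi(1)/G$ for $s\ge1$ makes $\phi$ supercoercive, so $\nabla\phi$ is onto.

The divergence between the endpoints of $I$, in either order, is the $\nu$-integral over $I$ of the distance to one endpoint. It therefore lies between $\frac{r_0}2|I|\nu(I)$ and $|I|\nu(I)$. Together with doubling, this proves (a) and (b).

By (2.1) and (2.2),
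$$D(x,z)\le D(x,y)+2D(y,z)+D(2y-x,y),$$
and (b) gives (c). For (d), combine (a)–(c) with
$$D(x+p,y)\le\tfrac12D(y+2(x-y),y)+\tfrac12D(y+2p,y).$$

Finally, (a) gives $s\varphi'(s)\ge(1+1/K)\varphi(s)$, and hence $\sigma(\theta)\le\theta^{1+1/K}$. ∎

### 2.2 Objective Assumptions and the Proximal Oracle

Let $\Omega=\operatorname{int}\operatorname{dom}\omega$. We assume that $f$ and $h$ are proper, closed and convex, that $\operatorname{dom}h$ meets $\Omega$, and that a minimizer $x^*\in\operatorname{dom}\omega$ exists. On $\Omega$, the function $f$ is differentiable and $D_f\le LD$. The stepsize $\lambda>0$ is given and satisfies $\lambda L\le1/2$.

One *call* at $w,v\in\Omega$ returns $\nabla f(w)$, the point
$$P_\lambda(w,v)=\arg\min_y\{\langle\nabla f(w),y\rangle+h(y)+\lambda^{-1}D(y,v)\},$$
and the value of $F$ there. A call costs one gradient and one proximal step. The map $P_\lambda(w,w)$ is the one used in [9]. We assume that the subproblems are solvable, which is automatic if $\omega$ is supercoercive or $\operatorname{dom}h$ is compact. Their solutions are unique and lie in $\Omega$ [5].

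A method knows $\phi$, $n$, $\lambda$ and a starting point $c\in\Omega$. It makes $T$ calls and returns any point $\widehat x$. It may use randomization and unlimited computation. Define
$$\mathcal E_T(\phi):=\inf_{\text{methods}}\ \sup_{n,\,c,\,f,\,h,\,x^*\ne c}\ \frac{\lambda\,\mathbb E[F(\widehat x)-F(x^*)]}{D(x^*,c)} .$$
By rescaling $F$, we take $\lambda=1$ and write $P=P_1$. We also use the dual interpolation of [9],
$$T_\mu(w,c):=\nabla\omega^*\bigl((1-\mu)\nabla\omega(w)+\mu\nabla\omega(c)\bigr).$$

**Lemma 2.2.** *Let $0\le\mu\le1/2$, $F_\mu=F+\mu D(\cdot,c)$, $x^+=P(w,T_\mu(w,c))$ and $g=\nabla\omega(w)-\nabla\omega(x^+)$. For $y\in\operatorname{dom}F\cap\operatorname{dom}\omega$,*
$$F_\mu(x^+)-F_\mu(y)\le D(y,w)-D(y,x^+)=\langle g,w-y\rangle-D(w,x^+).\tag{2.4}$$
*In particular, $\mathcal E_T\le1/T$.*

*Proof.* The function $\tilde f=f+\mu D(\cdot,c)$ is convex and $1$-smooth relative to $\omega$. Optimality gives $g\in\nabla\tilde f(w)+\partial h(x^+)$. Hence
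$$F_\mu(x^+)-F_\mu(y)\le\langle g,x^+-y\rangle+D(x^+,w),$$
and (2.1) gives (2.4). For the iteration $x_{k+1}=P(x_k,x_k)$ from $c$, taking $y=x_k$ shows monotonicity. Summing with $y=x^*$ gives the last claim. ∎

## 3 A Lower Bound for Every Kernel

**Theorem 3.1.** *For every Legendre function $\phi$, every $T\ge1$ and $0<\theta<1/T$,*
$$\mathcal E_T(\phi)\ge\frac{1-T\theta}{T\theta}\,\sigma(\theta).$$
*In particular, $\mathcal E_T(\phi)\ge\sigma(1/(2T))$.*

The objective is a maximum of shifted pieces, as in [1, 10, 17]. We confine each group of variables to the convex hull of a ball and one distant random point. The ball hides that point, like the wall function of [8]. It also prevents the method from moving the variables to a region where the kernel is more favorable.

*Proof.* **Construction.** Fix two distinct interior points of $\operatorname{dom}\phi$. After a translation they are $0$ and $p$. Put $\varphi(s)=D(sp,0)$, and let $0<\epsilon<\min\{1/8,1-T\theta\}$. Since $\varphi(s)=o(|s|)$, there is $\pi\in(0,1/2)$ with
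$$\varphi\bigl(-\pi/(1-\pi)\bigr)\le\epsilon\pi\varphi(1).$$

Use $T+1$ groups of $N$ blocks, and start at $c=0$. Write $x_{[j]}$ for group $j$. Let $\xi_{ji}$ be independent, equal to $1$ with probability $\pi$ and to $-\pi/(1-\pi)$ otherwise. Set
$$p_j=(\xi_{j1}p,\dots,\xi_{jN}p)\quad(j\le T),\qquad p_{T+1}=\epsilon(\xi_{T+1,1}p,\dots,\xi_{T+1,N}p).$$
The $\xi_{ji}$ have mean zero and variance at most one. With $r=(T+1)\|p\|/\sqrt\epsilon$, Chebyshev's inequality gives
$$\mathbb P\{\langle y,p_j\rangle>r\|y\|\}\le\epsilon/(T+1)^2\tag{3.1}$$
for every $y$ independent of $p_j$. We keep $r$ fixed and take $N$ large.

Let $B$ be the Euclidean ball of radius $r$ about $0$ in $\mathbb R^{Nd}$. On $K_j=\operatorname{conv}(B\cup\{p_j\})$, the function
$$s_j(y)=\max\{s\in[0,1]:\|y-sp_j\|\le(1-s)r\}$$
is concave and upper semicontinuous. Put
$$\gamma=(1-4\epsilon)\pi N\varphi(\theta)/\theta,\qquad \ell_j(x)=1-(j-1)\theta-s_j(x_{[j]}).$$
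Take $f=0$ and
$$F=h=\gamma\max\{0,\ell_1,\dots,\ell_{T+1}\}\quad\text{on }K_1\times\dots\times K_{T+1},$$
with $F=+\infty$ elsewhere. The point $x^*=(p_1,\dots,p_{T+1})$ is a minimizer, and $F(x^*)=0$.

**Two estimates.** With probability at least $1-\epsilon$, every group has between $(1-\epsilon)\pi N$ and $(1+\epsilon)\pi N$ indices with $\xi_{ji}=1$. On this event,
$$D(x^*,0)\le(T+\epsilon)(1+2\epsilon)\pi N\varphi(1).\tag{3.2}$$
On the same event, for $j\le T$, $s\in[\theta,1]$ and $b,b'\in B$ with $b$ interior to the kernel's domain,
$$D(sp_j+b',b)>\gamma s.\tag{3.3}$$
To see this, use uniform continuity to choose $\delta>0$ such that a block with $\xi_{ji}=1$ and $\|b^i\|,\|b'^i\|\le\delta$ contributes at least $(1-\epsilon)\varphi(s)$. At most $2r^2/\delta^2$ blocks violate these norm bounds. For large $N$, at least $(1-2\epsilon)\pi N$ blocks contribute. Now use $\varphi(s)\ge s\varphi(\theta)/\theta$.

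**Simulation.** Run the method while answering call $k$ with the truncated function
$$F_k=\gamma\max_{j\le k}\ell_j\quad\text{on }K_1\times\dots\times K_k\times B^{T+1-k}.$$
Its $k$th proximal center $v_k$ is independent of $p_k,\dots,p_{T+1}$, and its output $\widehat x$ is independent of $p_{T+1}$. For $j\ge k$, let $b_{kj}$ minimize $D(\cdot,v_{k,[j]})$ over $B$. By (3.1), with probability at least $1-\epsilon$,
$$\langle b_{kj},p_j\rangle\le r^2\quad(k\le T,\ j\ge k),\qquad \langle\widehat x_{[T+1]},p_{T+1}\rangle\le r\|\widehat x_{[T+1]}\|.\tag{3.4}$$
We work on the intersection of the two events and show that all answers are correct for $F$.

Write $b=b_{kj}$ and $v=v_{k,[j]}$. The gradient of $D(\cdot,v)$ at $b$ is $-\eta b$, where $\eta\ge0$ and $\eta=0$ unless $\|b\|=r$. By (3.4), $\eta\langle b,y-b\rangle\le0$ on $K_j$. Hence
$$D(y,v)\ge D(b,v)+D(y,b),\qquad y\in K_j .\tag{3.5}$$

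Let $x$ be the $k$th answer and $s=s_k(x_{[k]})$. Suppose $s>\theta$. Replacing $x_{[k]}$ by $b_{kk}$ raises $F_k$ by at most $\gamma s$. By (3.3) and (3.5), it lowers the divergence by more than $\gamma s$, a contradiction. Therefore
$$\ell_k(x)\ge1-k\theta\ge\max\{0,\ell_{k+1}(x),\dots,\ell_{T+1}(x)\},$$
so $F(x)=F_k(x)$.

By (3.5), enlarging $B$ to $K_j$ in the groups $j>k$ does not change the minimizer. Adding the remaining pieces can only raise the objective, and leaves its value at $x$ unchanged. Thus $x$ is also the proximal point of $F$.

**The output.** Suppose $F(\widehat x)<\infty$ and $s=s_{T+1}(\widehat x_{[T+1]})\ge\epsilon$. For large $N$ we have $s\|p_{T+1}\|\ge3r$, and then
$$\frac{\langle\widehat x_{[T+1]},p_{T+1}\rangle}{\|\widehat x_{[T+1]}\|}\ge\|p_{T+1}\|\,\frac{s\|p_{T+1}\|-r}{s\|p_{T+1}\|+r}>r .$$
This contradicts (3.4). Hence $F(\widehat x)\ge\gamma(1-T\theta-\epsilon)$ with probability at least $1-2\epsilon$.

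Divide by (3.2) and average. For some realization of $F$, the expected normalized error is at least
$$\frac{(1-2\epsilon)(1-4\epsilon)(1-T\theta-\epsilon)}{(1+2\epsilon)(T+\epsilon)}\cdot\frac{\varphi(\theta)}{\theta\varphi(1)} .$$
Let $\epsilon\to0$ and take the supremum over the two points. ∎

## 4 A Blockwise Restarted Method

Call a scalar kernel *tame* if its domain splits into finitely many intervals, on each of which $\phi'$ is convex or concave. We treat three cases, each with a target rate $\rho$:

- **(A)** $d$ is arbitrary, $\sigma(\theta)\le G\theta^2$, and $\rho(\theta)=\theta^2$.
- **(B)** $d=1$, $\phi$ is regular and tame, and $\rho(\theta)=\sigma(\theta)$.
- **(C)** $d=1$, $\sigma(\theta)\le G\theta^q$ with $1<q\le2$, and $\rho(\theta)=\theta^{1+q(q-1)/2}$.

In each case $\phi$ is regular, $\rho$ is nondecreasing, and
$$\sigma(\theta)\le C\rho(\theta),\qquad\rho(2\theta)\le C\rho(\theta),\qquad\rho(\theta)=o(\theta).$$

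Set $\varepsilon=1/(4K)$. We choose three large constants $M,\Lambda,m_0$, in this order, depending only on the kernel. The symbol $C$ denotes constants that depend on the kernel but not on $M$, $\Lambda$, $m$ or $n$. For $m\ge m_0$, write
$$\theta=1/m,\qquad\rho=\rho(\theta),\qquad\mu=2K^2\Lambda\rho .$$
We take $m_0$ large enough that $M\rho\le\theta$ and $\mu\le1/2$.

### 4.1 Runs and the Restart Rule

The main iterates follow the usual coupling $w_k=(1-\theta)x_k+\theta z_k$ [3, 11]. The new element is the choice of $z_k$. Each block divides time into its own *runs*. In this subsection all vectors belong to one block.

A run has a center $\zeta$. When it opens at step $s$, it fixes the height $t=D(x_s,\zeta)$ and sets two accumulators $S=0$ and $E=0$.

If $t>0$, apply John's theorem [13] to the symmetric convex body $\{p:D(\zeta\pm p,\zeta)\le t\}$. It gives a Euclidean norm $|p|=\langle Qp,p\rangle^{1/2}$ such that the body lies between the balls of radii $1$ and $\sqrt d$. Convexity and Lemma 2.1(b) imply
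$$D(\zeta+p,\zeta)\le t|p|\quad(|p|\le1),\qquad t|p|\le K\sqrt d\,\bigl(t+D(\zeta+p,\zeta)\bigr)\quad(p\in\mathbb R^d).\tag{4.1}$$
Let $|\cdot|_*$ be the dual norm, and put $\kappa=M^2\rho t$. At step $k$ the block proposes
$$z_k=\zeta+b_k,\qquad b_k=-\kappa^{-1}Q^{-1}S\quad(b_k=0\text{ if }t=0).\tag{4.2}$$
After the call, it computes
$$g_k=\nabla\phi(w_k)-\nabla\phi(x_{k+1}),\qquad e_k=D(w_k,x_{k+1}),\qquad S\leftarrow S+\theta g_k,\qquad E\leftarrow E+e_k .\tag{4.3}$$
The run continues if $t>0$ and
$$|S|_*\le\varepsilon\kappa,\qquad E\le M\rho t,\qquad|x_{k+1}-\zeta|\ge2\varepsilon .\tag{4.4}$$
Otherwise a new run opens at step $k+1$, with center $\zeta^+$ given by
$$\nabla\phi(\zeta^+)=\nabla\phi(\zeta)-S/(\Lambda\rho).\tag{4.5}$$

### 4.2 The Algorithm

**Algorithm 1** (one epoch of length $m$ from $x_0\in\operatorname{dom}F$).

1. In every block $i$, open a run with center $x_0^i$.
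2. For $k=0,\dots,m-1$:
   - Form $z_k$ by (4.2), and set $w_k=(1-\theta)x_k+\theta z_k$.
   - Call $x_{k+1}=P(w_k,T_\mu(w_k,c))$.
   - In every block, apply (4.3)–(4.5).
3. Return $\bar x=\frac12x_m+\frac1{2m}\sum_{k<m}x_k$.

The full method first computes $P(c,c)$. At level $j=0,1,\dots$ it then performs $R$ epochs of length $m_j=2^jm_0$, each starting from the previous output. The integer $R$ depends only on the kernel. The method returns the output of the last completed level, or $P(c,c)$ if there is none. Decreasing the regularization between levels is a standard device [2, 20].

**Theorem 4.1.** *In cases (A)–(C), there is a constant $C_\phi$ such that, after any number $T\ge1$ of calls,*
$$F(\widehat x)-F(x^*)\le C_\phi\,\rho(1/T)\,\frac{D(x^*,c)}\lambda .$$

The method needs neither $T$ nor $D(x^*,c)$. Apart from the oracle, a step requires a bounded number of $d$-dimensional computations per block.

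## 5 Energy Balance and Convergence Rates

### 5.1 Estimates within a Run

Fix one block and one run, with steps $s,\dots,l$. The last run is cut off at step $m-1$. Put $E=\sum_{k=s}^le_k$ and $E'=E-e_l$. If $t>0$, then (4.1) and (4.4) give
$$|b_k|\le\varepsilon,\quad|x_k-\zeta|\ge2\varepsilon\quad(s\le k\le l),\qquad E'\le M\rho t\le\theta t .\tag{5.1}$$
The estimates in this subsection and the next use no property of $F$.

**Lemma 5.1.** *If $t>0$, then*
$$D(w_k,\zeta)\le Ct\qquad(s\le k\le l),\tag{5.2}$$
$$r|g_k|_*\le e_k+C\sigma(r)t\qquad(s\le k\le l,\ 0<r\le1),\tag{5.3}$$
$$\theta^2\sum_{k=s}^{l-1}|g_k|_*^2\le C\rho t\,(\rho t+ME).\tag{5.4}$$

*Proof.* Since $D(z_k,\zeta)\le t$, convexity reduces (5.2) to $D(x_k,\zeta)\le Ct$. Given (5.2), Lemma 2.1(d) yields $D(w_k+p,w_k)\le Ct$ for $|p|\le1$. Then (2.2), with displacement $rp$, proves (5.3).

**Case (A).** Apply (2.1), and then (2.2) with displacement $\theta(y-\zeta)$. For all $y,y'$,
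$$D(\zeta,y')\le(1+GK\theta)D(\zeta,y)+\frac2\theta D(y,y').$$
Use this for $(y,y')=(x_k,w_k)$ and for $(w_k,x_{k+1})$. Since
$$D(x_k,w_k)\le KG\theta^2D(z_k,x_k)\le C\theta^2\bigl(t+D(\zeta,x_k)\bigr),$$
we obtain
$$t+D(\zeta,x_{k+1})\le(1+C\theta)\bigl(t+D(\zeta,x_k)\bigr)+2e_k/\theta .$$
The run has at most $1/\theta$ steps, and $E'\le\theta t$. Hence $D(\zeta,x_k)\le Ct$ for $k\le l$, which proves (5.2).

For $k<l$ with $e_k>0$, take $r=\sqrt{e_k/t}$ in (5.3). This gives $|g_k|_*^2\le Cte_k$, which also holds when $e_k=0$. Summing proves (5.4).

**Cases (B) and (C).** Translate, reflect and rescale the variable, subtract a tangent from $\phi$, and divide $\phi$ by $t$. These operations preserve $\sigma$, $K$ and tameness. We may thus assume that $\zeta=0$, $t=1$, $\phi=D(\cdot,0)$, that $|\cdot|$ is the absolute value, and that $1\le x_s\le2K$.

Since $\phi(x_s)=1$, Lemma 2.1 gives $\phi(\varepsilon)\ge1/C$ and $\phi'(x_s)\le C$. For intervals $J$ of length at most one in any fixed bounded range, it also gives
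$$\nu(J)\le C\sigma(|J|)/|J| .\tag{5.5}$$

We first show that $x_k\ge2\varepsilon$ for all $s\le k\le l$. If this holds at $k<l$, then $w_k\ge\varepsilon$. Were $x_{k+1}$ negative, we would have $e_k\ge\phi(\varepsilon)\ge1/C$. This contradicts $e_k\le\theta$ when $m_0$ is large, and (5.1) completes the induction. Consequently,
$$x_k-w_k=\theta(x_k-b_k)\ge\varepsilon\theta .$$

Put $y_k=|x_{k+1}-w_k|$. By Lemma 2.1(a),
$$|g_k|y_k=D(w_k,x_{k+1})+D(x_{k+1},w_k)\le Ce_k .\tag{5.6}$$
Call a step $k<l$ *large* if $y_k\ge\varepsilon\theta/2$, and *small* otherwise. At a large step, $|g_k|\le Ce_k/\theta$. At a small step, $x_{k+1}\le x_k-\varepsilon\theta/2$. In both cases $\phi'(x_{k+1})-\phi'(x_k)\le|g_k|$.

The total upward variation $V$ of $\phi'(x_s),\dots,\phi'(x_l)$ therefore satisfies
$$V\le CE'/\theta\le C .\tag{5.7}$$
Thus $\phi'(x_k)\le C$. For $x\ge x_s$ we have $\phi'(x)\ge\phi(x)/x\ge(x/x_s)^q/(Gx)$, with $q>1$ from Lemma 2.1. Hence $x_k\le C$ and $\phi(x_k)\le C$, proving (5.2).

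Large steps contribute at most $C(E')^2\le CM\rho E$ to (5.4). For a small step, let $I_k=[x_{k+1},x_k]$. Then $y_k<\varepsilon\theta/2\le|I_k|\le C\theta$, and Lemma 2.1(e) gives
$$|g_k|\le K\frac{\sigma(r_k)}{r_k}\nu(I_k),\qquad r_k=y_k/|I_k| .\tag{5.8}$$
Steps with $y_k=0$ have $g_k=0$ and can be ignored.

*Small steps in case (B).* Suppose $[w_k-2\theta,w_k+2\theta]$ contains no breakpoint of the tame partition. Then $\phi'$ is increasing and convex or concave there. Its Lipschitz constant on $[w_k-\theta,w_k+\theta]$ is at most
$$\nu([w_k-2\theta,w_k+2\theta])/\theta\le C\rho/\theta^2 .$$
By (5.6), $\theta^2g_k^2\le C\rho e_k$.

Otherwise $I_k$ lies in an interval $J$ of length $C\theta$ centered at a breakpoint, and $\nu(J)\le C\rho/\theta$. Clip the sequence $\phi'(x_k)$ to $\phi'(J)$. Its downward variation is at most $\nu(J)+V$, so this also bounds the sum of $\nu(I_k)$ over such steps. By (5.7) and (5.8), they contribute at most
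$$C\theta^2\nu(J)\bigl(\nu(J)+V\bigr)\le C\rho(\rho+E).$$
Summing over the finitely many breakpoints proves (5.4).

*Small steps in case (C).* Let $\ell=\theta^{(q+1)/2}$. If $y_k\ge\ell$, then (5.5) gives $|g_k|\le C\ell^{q-2}y_k$. Hence
$$\theta^2g_k^2\le C\theta^2\ell^{q-2}e_k=C\rho e_k .$$
If $y_k<\ell$, then (5.5) and (5.8) give $g_k^2\le C\ell^{q-1}(\ell/\theta)^{q-1}\nu(I_k)$. The sum of $\nu(I_k)$ over small steps is at most $\phi'(x_s)+V\le C$. These steps therefore contribute at most $C\theta^{3-q}\ell^{2q-2}=C\rho^2$. ∎

### 5.2 The Energy Balance of a Run

Define $\zeta^+$ by (4.5), also for the last run. Let $t^+=D(x_{l+1},\zeta^+)$ be the next height, except that $t^+=0$ for the last run.

**Proposition 5.2.** *For suitable $M$ and $\Lambda$, there is $C_1$ such that every run and every $y\in\mathbb R^d$ satisfy*
$$\sum_{k=s}^l\bigl[\theta\langle g_k,z_k-y\rangle-e_k\bigr]\le\Lambda\rho\bigl[D(y,\zeta)-D(y,\zeta^+)\bigr]+2C_1\rho\,(t-t^+).\tag{5.9}$$

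*Proof.* Put $p=\zeta^+-\zeta$ and $\Delta=D(\zeta^+,\zeta)$. By (4.5) and (2.1),
$$\langle S,\zeta^+-y\rangle=\Lambda\rho\bigl[D(y,\zeta)-D(y,\zeta^+)-\Delta\bigr].$$
It is therefore enough to show that
$$\mathcal B:=\sum_{k=s}^l\theta\langle g_k,b_k-p\rangle-E-\Lambda\rho\Delta\le2C_1\rho(t-t^+).$$
If $t=0$, the run has one step, with $w_l=\zeta$ and $b_l=0$. Terms involving $|\cdot|$ are then omitted below.

*The final step.* By (2.2) and Lemma 2.1(b),(d),
$$\theta\langle g_l,b_l-p\rangle\le\tfrac14e_l+\tfrac14\sigma(\theta)D\bigl(w_l+4(p-b_l),w_l\bigr)\le\tfrac14e_l+C\rho(t+\Delta).$$

*The other steps.* Here $\theta g_k=\kappa Q(b_k-b_{k+1})$ and $b_s=0$. By (5.4),
$$\sum_{k<l}\theta\langle g_k,b_k\rangle=-\frac\kappa2|b_l|^2+\frac{\theta^2}{2\kappa}\sum_{k<l}|g_k|_*^2\le-\frac\kappa2|b_l|^2+C\rho t+\frac CME .$$
Apply the second inequality of (4.1) to $M^2p$, and iterate Lemma 2.1(b). This gives
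$$-\sum_{k<l}\theta\langle g_k,p\rangle=\kappa\langle Qb_l,p\rangle\le\rho t\,|M^2p|\le C\rho t+C_M\rho\Delta,$$
where only $C_M$ depends on $M$.

Set $\mathcal G=E+\kappa|b_l|^2$. For large $M$, the three estimates yield
$$\mathcal B\le C_1\rho t-\tfrac12\mathcal G-(\Lambda-C_M)\rho\Delta,$$
with $C_1$ independent of $M$ and $\Lambda$. It remains to prove
$$2C_1\rho t^+\le C_1\rho t+\tfrac12\mathcal G+(\Lambda-C_M)\rho\Delta .\tag{5.10}$$
For the last run this holds once $\Lambda\ge C_M$.

If $t>0$ and $|x_{l+1}-\zeta|<2\varepsilon$, then
$$t^+\le K\bigl(2\varepsilon t+D(\zeta,\zeta^+)\bigr)\le t/2+K^2\Delta .$$
This gives (5.10) for large $\Lambda$.

In every remaining case we claim that $\mathcal G\ge M\rho t$. This is clear if $t=0$ or $E>M\rho t$. Otherwise the first test in (4.4) failed. By (5.3) with $r=\theta$,
$$\varepsilon\kappa<|S|_*\le\kappa|b_l|+(M+C)\rho t .$$
For large $M$, this implies $|b_l|\ge\varepsilon/2$ and $\mathcal G\ge\varepsilon^2M^2\rho t/4\ge M\rho t$.

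Finally, Lemma 2.1 and (5.2) give $t^+\le C(t+E+\Delta)$. Since $\rho\le1/M$,
$$2C_1\rho t^+\le\frac CM\mathcal G+C\rho\Delta .$$
Choosing first $M$ and then $\Lambda$ large proves (5.10). ∎

### 5.3 Global Oracle Call Bounds

*Proof of Theorem 4.1.* Consider one epoch, and let $\delta_k=F_\mu(x_k)-F_\mu(x^*)$. Vectors now include all blocks. Lemma 2.2 with $y=(1-\theta)x_k+\theta x^*$ gives
$$\delta_{k+1}-(1-\theta)\delta_k\le\theta\langle g_k,z_k-x^*\rangle-D(w_k,x_{k+1}).$$
Sum over $k$, and apply (5.9) to every run of every block. The first height in each block is zero, so
$$\delta_m+\frac1m\sum_{k<m}\delta_k\le\delta_0+\Lambda\rho D(x^*,x_0).$$
By convexity, $F_\mu(\bar x)-F_\mu(x^*)$ is at most half of the right-hand side.

Put $D_0=D(x^*,c)$ and
$$W_\mu(x)=F(x)-F(x^*)+\mu D(x,c).$$
We have $D(x^*,x_0)\le K^2(D_0+D(x_0,c))$ and $\mu D(x_0,c)\le W_\mu(x_0)$. Since $\mu=2K^2\Lambda\rho$, it follows that
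$$W_\mu(\bar x)-3\mu D_0\le\tfrac34\bigl(W_\mu(x_0)-3\mu D_0\bigr).\tag{5.11}$$

Let $\mu_j$ be the value of $\mu$ at level $j$. For $x=P(c,c)$, (2.4) gives $F(x)-F(x^*)+D(x^*,x)\le D_0$. Hence $W_{\mu_0}(x)\le C'\mu_0D_0$ for a constant $C'$ depending only on the kernel. Enlarge $C'$ so that $4\mu_j\le C'\mu_{j+1}$ for all $j$, and choose $R$ with $(3/4)^RC'\le1$.

By (5.11) and induction, level $j$ starts with $W_{\mu_j}\le C'\mu_jD_0$ and ends with $W_{\mu_j}\le4\mu_jD_0$. If $j$ is the last completed level, then $T\le1+4Rm_j$. The doubling bound on $\rho$ now gives
$$F(\widehat x)-F(x^*)\le4\mu_jD_0\le C_\phi\,\rho(1/T)D_0 .$$
If no level is complete, $T$ is bounded and the first call suffices. ∎

## 6 Classification of Kernels

**Theorem 6.1.** *Let $\phi$ be a Legendre function on $\mathbb R^d$.*

1. *$\mathcal E_T(\phi)=O(T^{-2})$ if and only if $\sigma(\theta)=O(\theta^2)$.*
2. *If $\phi$ is not regular, then $\mathcal E_T(\phi)=1/T$ for every $T$. This applies whenever $\operatorname{dom}\phi\ne\mathbb R^d$ or $\sup D(x,y)/D(y,x)=\infty$.*
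3. *If $d=1$ and $\phi$ is tame, then $\mathcal E_T(\phi)=\Theta(\sigma(1/T))$.*
4. *If $d=1$ and $\sigma(\theta)=O(\theta^q)$ with $1<q\le2$, then $\mathcal E_T(\phi)=O(T^{-1-q(q-1)/2})$. Thus a scalar kernel allows either no improvement over the basic method or a polynomial one.*

*All upper bounds are attained by deterministic methods.*

*Proof.* In part 1, sufficiency is case (A) of Theorem 4.1. Necessity follows from $\sigma(1/(2T))\le\mathcal E_T$ and monotonicity of $\sigma$.

In part 2, $\sigma(\theta)=\theta$. Let $\theta\to0$ in Theorem 3.1 and use Lemma 2.2. The two sufficient conditions come from Lemma 2.1.

Part 3 follows from part 2 if $\phi$ is not regular. Otherwise use case (B), Theorem 3.1 and $\sigma(2\theta)\le K\sigma(\theta)$. Part 4 is case (C) together with Lemma 2.1. ∎

**Example 1 (Polynomial kernels).** Let $\phi$ be a strictly convex polynomial on $\mathbb R^d$. Then $D(x+sp,x)=s^2\psi(s)$ for a polynomial $\psi$ of bounded degree. Equivalence of norms on such polynomials gives
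$$\max_{[0,1]}|\psi|\le G\max_{[0,1]}|s^2\psi(s)|=GD(x+p,x).$$
Hence $\mathcal E_T=O(T^{-2})$. In contrast, $\phi(x)=x^4$ violates (1.1) for every $G$ and $\gamma$: take $x=1$, $\tilde z=0$, $\theta=1/2$ and $z\to0$.

**Example 2 (Power kernels).** For $\phi(x)=|x|^q$ with $q>1$, we have $D(x+p,x)\asymp p^2(|x|+|p|)^{q-2}$. The kernel is tame, so
$$\mathcal E_T=\Theta\bigl(T^{-\min\{q,2\}}\bigr).$$
For $q<2$, triangle scaling again fails for every exponent: take $x=-1$, $\tilde z=1$, $\theta=1/2$ and $z\to1$.

**Example 3 (Entropies and barriers).** The Shannon, Fermi–Dirac, Burg, quadratically regularized Burg, von Neumann and log-determinant kernels all have domains with a boundary. For each of them, the Bregman proximal point method [6, 7] is exactly minimax optimal.

This also limits the safeguards of [9] for the entropy and regularized Burg kernels. The restart safeguard there satisfies $F(\widehat x)-F(x^*)\le4K_TD(x^*,c)/(\lambda T^2)$, where $K_T$ is its number of epochs. By part 2, the worst-case value of $K_T$ is at least $T/4$.

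## 7 Conclusion

Quadratic scaling of the divergence along segments is the exact condition for an $O(T^{-2})$ rate in the Bregman proximal model, uniformly in the number of blocks. The same modulus gives the optimal rate of every tame scalar kernel, and kernels with a boundary admit no acceleration.

The upper bounds hold for every splitting $F=f+h$. The lower bound uses $f=0$ and many blocks, so it does not exclude faster rates when $h=0$ or when $n$ is small compared with $T$. We have not determined the exact intermediate rates for non-tame scalar kernels or for $d\ge2$. We also do not know whether the constant in case (A) can be made independent of $d$.
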